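# A Short Proof of the Approximation Bounds for Trigonometric Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Zou bounded the $L^p$ error of Suzuki's three-layer networks from above and below by the second-order modulus of smoothness. We give a short proof based on two identities. The first writes the piecewise linear network as a convex combination of dilates of one trigonometric polynomial. The second is a telescoping product, which yields the lower bound without $K$-functionals or Bernstein's inequality. All four inequalities are obtained for the same networks, with smaller remainders. The essential-order assertions are false as printed. We prove them under the intended growth condition on the parameters, except in one endpoint case, where we give a counterexample.

*Keywords:* Neural networks; order of approximation; Fejér–Korovkin kernel; dilation; modulus of smoothness.

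*AMS Subject Classification:* 41A25, 41A27, 41A36

## 1. Introduction

An upper bound for the error of a neural network tells how many hidden units suffice for a function of given smoothness. A lower bound recovers the smoothness from the errors. When the two match, they determine the essential order of approximation.

Suzuki (Ref. 10) constructed networks for periodic functions by replacing each sine and cosine in a Fejér–Korovkin mean with a sum of hidden units. Two-sided estimates were given by Ding, Cao and Xu (Ref. 4) for trigonometric units, and by Li, Xu and Zhou (Ref. 7), who also consider saturation, for Suzuki's three types of network. We know these two papers through their abstracts. Our subject is the pair of theorems of Wang, Xu and Zou (Ref. 13) for piecewise linear and sigmoidal units. We replace three parts of their proof.

- They estimate the piecewise linear network frequency by frequency. We identify the whole network as an average of integer dilates of the Fejér–Korovkin mean. Since dilations preserve every $L^p$ norm, the estimate is immediate, and a factor of order $\lambda^m$ disappears from it.
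- Their lower bound uses Bernstein's inequality, a lemma on recursive sequences, and the Johnen–Scherer theorem on $K$-functionals. The textbook route through best approximation (Ref. 3, Chap. 7) also rests on Bernstein's inequality. We use one telescoping identity and Parseval's formula.
- They treat sigmoidal units by evaluating three integrals for $p=1$ and then passing to other $p$. We use one pointwise convexity argument.

Several ideas are borrowed. Lemma 3.1 is Korovkin's moment argument, as in Refs. 10 and 13. Lemma 3.2 unrolls, along Bernstein's dyadic scales, a recursion of the kind used in Refs. 12 and 13. The weights in Lemma 3.3 are the classical attenuation factors of linear interpolation (Ref. 5). Expansions in dilates are used to study bases of triangle waves in Refs. 1, 2, 6 and 8; we have not seen them applied to Suzuki's networks. The limit argument for $\alpha=2$ is standard in saturation theory.

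Section 2 defines the networks, states the theorems and compares them with Ref. 13. Section 3 contains four lemmas. Section 4 deduces the theorems and gives the counterexample, and Sec. 5 concludes.

## 2. Notations and Main Results

Let $Q=[-\pi,\pi]^m$ and $1\le p\le\infty$. Integrals, norms, convolutions and Fourier coefficients are taken over $Q$ with normalized Lebesgue measure. The space $L^p_{2\pi}$ consists of the real $L^p$ functions that are $2\pi$-periodic in each variable, assumed continuous if $p=\infty$. Vector-valued functions are treated componentwise. We write $|r|=\sum_j|r_j|$ for $r\in\mathbb Z^m$, and $\|t\|$ for the Euclidean norm.

**Definition 2.1.** For $t\in\mathbb R^m$ and $\delta>0$, put
$$\Delta_t^2f(x)=f(x+t)-2f(x)+f(x-t),\qquad \omega_2(f,\delta)=\sup_{\|t\|\le\delta}\|\Delta_t^2f\|_p .$$
We write $f\in\mathrm{Lip}(\alpha)_2$ if $\omega_2(f,\delta)=O(\delta^\alpha)$.

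Let $\lambda,\sigma$ be positive integers. The Fejér–Korovkin kernel is
$$K_\lambda=|P_\lambda|^2,\qquad P_\lambda(t)=\prod_{u=1}^m\Bigg(\sqrt{\frac2{\lambda+2}}\sum_{j=0}^{\lambda}\sin\frac{(j+1)\pi}{\lambda+2}\,e^{ijt_u}\Bigg).$$
The two activation functions are
$$\varphi(u)=\min\{1,\max\{0,u\}\},\qquad \psi(u)=(1+e^{2-4u})^{-1}.$$
Put $h=\pi/(2\sigma)$. Suzuki's hidden units $PL_{\sigma,k}(r\cdot x)$ and $SG_{\sigma,k}(r\cdot x)$, $0\le k<4\sigma|r|$, are the values of $\varphi$ and $\psi$ at $r\cdot x/h+2\sigma|r|-k$. For $\eta\in\{\varphi,\psi\}$ and an integer $l\ge0$, let
$$E_l^\eta(s)=(-1)^l+\sum_{k=-2\sigma l}^{2\sigma l-1}\big(e^{i(k+1)h}-e^{ikh}\big)\,\eta(s/h-k). \tag{2.1}$$
The networks $PN_{\lambda,\sigma}[f]$ and $SN_{\lambda,\sigma}[f]$ are
$$\sum_{r\in\mathbb Z^m\cap[-\lambda,\lambda]^m}\hat K_\lambda(r)\hat f(r)\,E^\eta_{|r|}(r\cdot x) \tag{2.2}$$
with $\eta=\varphi$ and $\eta=\psi$, respectively. This is the construction of Ref. 13, Sec. 4, in complex notation. (The closed formulas printed there omit a sine in the kernel coefficients and have an extra factor $\sin(\pi/4\sigma)$ in the bias.) Both networks reproduce constants.

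Set
$$M=\frac12\Big(1+\frac{\pi^2\sqrt m}{2}\Big)^2,\qquad A_\lambda=\Big(\frac{8(\lambda+2)}\pi\Big)^m-\Big(\frac2{\lambda+2}\Big)^m .$$
Then $A_\lambda$ increases with $\lambda$, and $6<A_\lambda\le(8\lambda)^m$. In asymptotic statements, $\lambda\to\infty$, $\sigma=\sigma(\lambda)$ and $0<\alpha\le2$. The *exceptional case* is the one in which $\alpha=2$, $m\ge2$ and $p\in\{1,\infty\}$ all hold.

**Theorem 2.1.** *Let $f\in L^p_{2\pi}$. For all $\lambda,\sigma$, the network $PN_{\lambda,\sigma}[f]$ has $2m\sigma\lambda(\lambda+1)(2\lambda+1)^{m-1}$ piecewise linear hidden units, and*
$$\|f-PN_{\lambda,\sigma}[f]\|_p\le M\,\omega_2\Big(f,\frac1{\lambda+2}\Big)+\frac{\|f\|_p}{2\sigma^2}, \tag{2.3}$$
$$\omega_2\Big(f,\frac1{\lambda+2}\Big)\le64m\Big\{\frac1{\lambda^2}\sum_{k=1}^\lambda k\|f-PN_{k,\sigma}[f]\|_p+\Big(\frac1{2\sigma^2}+\frac1{\lambda^2}\Big)\|f\|_p\Big\}. \tag{2.4}$$
*If $f$ is nonconstant, then outside the exceptional case*
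$$\|f-PN_{\lambda,\sigma}[f]\|_p=O(\lambda^{-\alpha})\iff \lambda^\alpha=O(\sigma^2)\ \text{ and }\ f\in\mathrm{Lip}(\alpha)_2. \tag{2.5}$$
*The implication $\Leftarrow$ holds in the exceptional case too.*

**Theorem 2.2.** *Let $f\in L^p_{2\pi}$. For all $\lambda,\sigma$, the network $SN_{\lambda,\sigma}[f]$ has $2m\sigma\lambda(\lambda+1)(2\lambda+1)^{m-1}$ sigmoidal hidden units. Inequalities (2.3) and (2.4) hold with $SN$ in place of $PN$ and with $\frac1{2\sigma^2}+\frac{A_\lambda}{8\sigma}$ in place of $\frac1{2\sigma^2}$. If $\lambda^{m+\alpha}=O(\sigma)$, then outside the exceptional case*
$$\|f-SN_{\lambda,\sigma}[f]\|_p=O(\lambda^{-\alpha})\iff f\in\mathrm{Lip}(\alpha)_2. \tag{2.6}$$
*The implication $\Leftarrow$ holds in the exceptional case too.*

**Remark 2.1.** These theorems contain the four inequalities of Ref. 13. The upper bounds there have the constant $\frac12(1+\pi^2\sqrt{m/2})^2>M$, and their coefficients of $\|f\|_p$ are
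$$\frac{A_\lambda}{2\sigma^2}\quad\text{and}\quad A_\lambda\Big(\frac{\kappa|r|}{2\sigma}+\frac1{4\sigma^2}\Big),\qquad \kappa=\ln\frac{4e^3+4e}{e^4+2e^2+1}=0.259\ldots>\frac14 .$$
Ours are smaller, whichever nonzero frequency the unspecified $r$ denotes. The lower bounds there have an unspecified constant and the coefficients $\lambda^m\sigma^{-2}+\lambda^{-2}$ and $\lambda^m\sigma^{-2}+\lambda^m\sigma^{-1}+\lambda^{-2}$. They follow from ours because $A_\lambda\le(8\lambda)^m$.

**Remark 2.2.** Reference 13 asserts that the error is $O(\lambda^{-\alpha})$ if and only if $f\in\mathrm{Lip}(\alpha)_2$ and $\sigma^2=O(\lambda^{m+\alpha})$ (for $SN$, $\sigma=O(\lambda^{m+\alpha})$). Two corrections are needed.

First, the condition on $\sigma$ is not a consequence of the error bound: take $f=\cos x_1$ and $\sigma=2^\lambda$, or a constant $f$ and any $\sigma$. In line with Remarks 2.1 and 2.4 of that paper, we read it as the hypothesis that $\sigma^2$ (for $SN$, $\sigma$) is at least of order $\lambda^{m+\alpha}$. Our theorems cover this reading, and (2.5) identifies the exact condition for $PN$.

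Second, in the exceptional case the implication $\Rightarrow$ fails for these networks however large $\sigma$ is. This is Proposition 4.1.

## 3. Preliminaries

We first record the properties of the kernel. It is nonnegative and even in each variable, and its Fourier coefficients are nonnegative. Put $n=\lambda+2$ and $\theta=\pi/n$. For $r\in[-\lambda,\lambda]^m$ we have $\hat K_\lambda(r)=\prod_u a_{|r_u|}$, where the product-to-sum formula gives
$$a_l=\frac2n\sum_{j=1}^{n-l}\sin j\theta\,\sin(j+l)\theta=\cos l\theta+\frac{\cot\theta\sin l\theta-l\cos l\theta}{n}.$$
The last fraction vanishes for $l=0,1$ and is $O(n^{-3})$ for fixed $l$. Since $s^2\le\frac{\pi^2}2(1-\cos s)$ on $[-\pi,\pi]$, we obtain
$$\int K_\lambda=1,\qquad \int\|t\|^2K_\lambda(t)\,dt\le\frac{m\pi^4}{4n^2},\qquad \lim_{\lambda\to\infty}\lambda^2\big(1-\hat K_\lambda(r)\big)=\frac{\pi^2}2\|r\|^2. \tag{3.1}$$
Also, writing $\partial_t=t\cdot\nabla$, we have for smooth periodic $g$
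$$\|\Delta_t^2g\|_p=\Big\|\int_{-1}^1(1-|s|)\,\partial_t^2g(\cdot+st)\,ds\Big\|_p\le\|\partial_t^2g\|_p, \tag{3.2}$$
where $ds$ is ordinary Lebesgue measure. From now on $f\in L^p_{2\pi}$, $\delta=1/(\lambda+2)$ and $e_k=\|f-K_k*f\|_p$.

**Lemma 3.1.** *We have $e_\lambda\le M\omega_2(f,\delta)$.*

**Proof.** The identity $\Delta^2_{Nu}f=\sum_{|j|<N}(N-|j|)\Delta_u^2f(\cdot+ju)$, with $N=\lceil\|t\|/\delta\rceil$ and $u=t/N$, gives $\|\Delta_t^2f\|_p\le(1+\|t\|/\delta)^2\omega_2(f,\delta)$. By evenness, $K_\lambda*f-f=\frac12\int K_\lambda(t)\Delta_t^2f\,dt$. Hence, by Cauchy–Schwarz and (3.1),
$$e_\lambda\le\frac{\omega_2(f,\delta)}2\int K_\lambda(t)\Big(1+\frac{\|t\|}\delta\Big)^2dt\le M\omega_2(f,\delta).\qquad\square$$

**Lemma 3.2.** *We have $\omega_2(f,\delta)\le64m\,\delta^2\big(\|f\|_p+\sum_{k=1}^\lambda ke_k\big)$.*

**Proof.** Fix $\|t\|\le\delta$. We have $\|P_k\|_2=1$, and every frequency $r$ of $P_k$ satisfies $|r\cdot t|\le\sqrt m\,k\delta$. So (3.2), the product rule and Parseval's formula give
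$$\|\Delta_t^2K_k\|_1\le2\|\partial_t^2P_k\|_2\|P_k\|_2+2\|\partial_tP_k\|_2^2\le4mk^2\delta^2. \tag{3.3}$$

Choose $J$ with $2^J\le\lambda+1<2^{J+1}$. Let $U_0f=\hat f(0)$, and for $1\le j\le J$ let $U_jf$ be the average of $K_k*f$ over $2^{j-1}\le k<2^j$. The $U_j$ are contractions that commute with each other and with $\Delta_t^2$. Telescoping gives
$$f-\hat f(0)=\sum_{j=0}^JU_J\cdots U_{j+1}(f-U_jf), \tag{3.4}$$
where the product is empty for $j=J$.

The operator $\Delta_t^2U_J\cdots U_{j+1}$ has norm at most $4m\,4^{j+1}\delta^2$. For $j<J$ this follows by applying (3.3) to the factor $U_{j+1}$. For $j=J$ it holds because $\Delta_t^2$ has norm at most $4$ and $2^{J+1}\delta\ge1$. Thus
$$\|\Delta_t^2f\|_p\le16m\,\delta^2\sum_{j=0}^J4^j\|f-U_jf\|_p .$$
The term $j=0$ of the sum is at most $2\|f\|_p$. For $j\ge1$ the term is at most $2^{j+1}\sum e_k\le4\sum ke_k$, with both sums taken over $2^{j-1}\le k<2^j$. $\square$

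The next lemma describes the piecewise linear network exactly.

**Lemma 3.3.** *Let $T=K_\lambda*f$ and $c_\nu=\big(\frac{\sin(\nu h/2)}{\nu h/2}\big)^2$. Then, with sums over $\nu\in1+4\sigma\mathbb Z$,*
$$PN_{\lambda,\sigma}[f](x)=\sum_\nu c_\nu T(\nu x)\quad(x\in Q),\qquad \sum_\nu c_\nu=1. \tag{3.5}$$
*Consequently $\|PN_{\lambda,\sigma}[f]-T\|_p\le\|f\|_p/(2\sigma^2)$.*

**Proof.** Let $E(s)=\sum_{k\in\mathbb Z}e^{ikh}(1-|s/h-k|)_+$ be the broken line interpolating $e^{is}$ on $h\mathbb Z$. By (2.1), $E_l^\varphi=E$ on $[-l\pi,l\pi]$. Integrating the hat functions shows that the $\nu$th Fourier coefficient of $E$ is
$$\frac{c_\nu}{4\sigma}\sum_{k=0}^{4\sigma-1}e^{i(1-\nu)kh}\qquad(c_0=1).$$
This equals $c_\nu$ if $\nu\in1+4\sigma\mathbb Z$ and vanishes otherwise. Hence $E(s)=\sum_\nu c_\nu e^{i\nu s}$, with absolute convergence, and $\sum_\nu c_\nu=E(0)=1$. Since $|r\cdot x|\le|r|\pi$ on $Q$, substitution in (2.2) gives (3.5).

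For a nonzero integer $\nu$, periodicity gives $\|T(\nu\,\cdot)\|_p=\|T\|_p\le\|f\|_p$. Therefore
$$\|PN_{\lambda,\sigma}[f]-T\|_p\le2(1-c_1)\|f\|_p\le\frac{h^2}6\|f\|_p\le\frac{\|f\|_p}{2\sigma^2}.\qquad\square$$

**Lemma 3.4.** *We have $\|SN_{\lambda,\sigma}[f]-PN_{\lambda,\sigma}[f]\|_\infty\le A_\lambda\|f\|_p/(8\sigma)$.*

**Proof.** Let $g=|\psi-\varphi|$, so that $g(1-u)=g(u)$. On $(-\infty,\frac12]$ the function $\psi$ is positive and convex, and its tangent at $\frac12$ is $u\mapsto u$. So $g=\psi-\varphi$ there. It follows that $g$ is convex between consecutive points of $\frac12\mathbb Z$, and the $1$-periodic function $G(u)=\sum_{k\in\mathbb Z}g(u-k)$ attains its maximum at $0$ or $\frac12$. Now
$$G(\tfrac12)=2\sum_{k\ge0}\psi(-k-\tfrac12)\le G(0)=2\sum_{k\ge0}\frac1{1+e^{4k+2}}<2(0.12+0.003)<\frac14 .$$
The coefficients in the sum (2.1) have modulus at most $h$. Hence $|E_l^\psi-E_l^\varphi|\le h/4=\pi/(8\sigma)$, and the difference is zero for $l=0$. Insert this in (2.2), and use $|\hat f(r)|\le\|f\|_p$ and
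$$\sum_{r\ne0}\hat K_\lambda(r)=K_\lambda(0)-1=\Big(\frac2n\cot^2\frac\pi{2n}\Big)^m-1\le\Big(\frac{8n}{\pi^2}\Big)^m-1\le\frac{A_\lambda}\pi.\qquad\square$$

## 4. Proof of the Main Results

We prove both theorems together. Write $N_{\lambda,\sigma}$ for either network. Let $\varepsilon=\frac1{2\sigma^2}$ for $PN$, and $\varepsilon=\frac1{2\sigma^2}+\frac{A_\lambda}{8\sigma}$ for $SN$.

**Network construction and hidden-layer unit number.** Both activations satisfy $\eta(1-u)=1-\eta(u)$. Replacing $k$ by $-k-1$ in (2.1) therefore gives $E_l^\eta(-s)=\overline{E_l^\eta(s)}$. So for $r\neq0$ the terms $r$ and $-r$ of (2.2) add up to a real linear combination of a constant and the $4\sigma|r|$ units belonging to $r$. The total number of units is
$$2\sigma\sum_{r\in\mathbb Z^m\cap[-\lambda,\lambda]^m}|r|=2m\sigma\lambda(\lambda+1)(2\lambda+1)^{m-1}.$$

**Upper and lower bound estimation.** By Lemmas 3.3 and 3.4,
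$$\big|\,\|f-N_{k,\sigma}\|_p-e_k\big|\le\varepsilon\|f\|_p\qquad(1\le k\le\lambda). \tag{4.1}$$
The upper bounds follow from (4.1) and Lemma 3.1. The lower bounds follow from (4.1) and Lemma 3.2, since $\delta\le1/\lambda$ and $\sum_{k\le\lambda}k\le\lambda^2$.

**Essential order.** The conditions on $\sigma$ in the two theorems give $\varepsilon=O(\lambda^{-\alpha})$. Under these conditions, (4.1) reduces the equivalences to
$$e_\lambda=O(\lambda^{-\alpha})\iff f\in\mathrm{Lip}(\alpha)_2 .$$
Lemma 3.1 gives $\Leftarrow$ in every case. For $\alpha<2$, Lemma 3.2 gives $\Rightarrow$, because $\sum_{k\le\lambda}k^{1-\alpha}=O(\lambda^{2-\alpha})$ and $\omega_2$ is monotone.

For $\alpha=2$ that sum loses a logarithm, and Ref. 13 supplies no other argument. Suppose $e_\lambda\le B\lambda^{-2}$ for all $\lambda$, and fix $T=K_k*f$. Convolutions commute, so $\lambda^2\|T-K_\lambda*T\|_p\le B$. Since $T$ is a trigonometric polynomial, letting $\lambda\to\infty$ and using (3.1) gives $\frac{\pi^2}2\|\nabla^2T\|_p\le B$, where $\nabla^2$ is the Laplacian. Outside the exceptional case,
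$$\|\partial_t^2T\|_p\le C_{m,p}\|t\|^2\|\nabla^2T\|_p .$$
For $m=1$ this is trivial. For $1<p<\infty$ it follows from the Calderón–Zygmund inequality
$$\|\partial^2g/\partial x_i\partial x_j\|_{L^p(\mathbb R^m)}\le C_{m,p}\|\nabla^2g\|_{L^p(\mathbb R^m)},\qquad g\in C_c^2(\mathbb R^m)$$
(Ref. 9, Chap. III, Proposition 3), on taking $g(x)=\chi(x/R)T(x)$ with a smooth cutoff $\chi$, dividing by $R^{m/p}$ and letting $R\to\infty$. By (3.2), $\|\Delta_t^2(K_k*f)\|_p\le CB\|t\|^2$ uniformly in $k$. Letting $k\to\infty$ gives $f\in\mathrm{Lip}(2)_2$.

It remains to show that the condition on $\sigma$ in (2.5) is necessary. Choose $r\ne0$ with $\hat f(r)\ne0$ and $|r|$ minimal. Every $\nu\ne1$ in (3.5) has $|\nu|\ge3$, so by minimality only $\nu=1$ contributes to the $r$th Fourier coefficient. Hence
$$\|f-PN_{\lambda,\sigma}[f]\|_p\ge\big(1-c_1\hat K_\lambda(r)\big)|\hat f(r)|\ge(1-c_1)|\hat f(r)|\ge\frac{|\hat f(r)|}{6\sigma^2},$$
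where we used $1-c_1\ge h^2/12-h^4/360$ and $h\le\pi/2$. An error $O(\lambda^{-\alpha})$ thus forces $\lambda^\alpha=O(\sigma^2)$. Theorems 2.1 and 2.2 are proved. $\square$

The rest of this section is independent of the proof above and explains the exceptional case. We use the classical counterexamples to the Calderón–Zygmund inequality at $p=1,\infty$. A related obstruction for Fourier means is recorded by Trigub (Ref. 11, item 5.5).

**Proposition 4.1.** *Let $m\ge2$ and $p\in\{1,\infty\}$. There is $f\in L^p_{2\pi}\setminus\mathrm{Lip}(2)_2$ with $e_\lambda=O(\lambda^{-2})$. By (4.1), both networks approximate this $f$ with error $O(\lambda^{-2})$ whenever $\varepsilon=O(\lambda^{-2})$.*

**Proof.** Since $K_\lambda$ is a product kernel, it suffices to treat $m=2$. Let $q=1$ if $p=1$, and $q=x_1^2-x_2^2$ if $p=\infty$. The degree $d$ of $q$ satisfies $d+2/p=2$. Take a smooth $\chi$ equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$, and extend periodically
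$$f(x)=\chi(x)q(x)\ln\|x\|\quad(x\in Q\setminus\{0\}),\qquad f(0)=0 .$$
On $Q\setminus\{0\}$, the function $\nabla^2f$ is bounded and the third derivatives of $f$ are $O(\|x\|^{d-3})$. Near $0$, the derivative $\partial^2f/\partial x_1^2$ equals $(x_2^2-x_1^2)/\|x\|^4$ if $p=1$, and $2\ln\|x\|+O(1)$ if $p=\infty$. It is not in $L^p$, but it is the almost everywhere limit of $s^{-2}\Delta^2_{(s,0)}f$ as $s\to0$. By Fatou's lemma, $f\notin\mathrm{Lip}(2)_2$.

Put $D_t=\Delta_t^2+\Delta^2_{(-t_2,t_1)}$ and $s=\|t\|$. We claim that $\|D_tf\|_p=O(s^2)$, and we may assume $0<s<1/3$.

- For $x\in Q$ with $\|x\|\ge2s$, Taylor's formula gives $D_tf(x)=s^2\nabla^2f(x)+O(s^3\|x\|^{d-3})$. Its $L^p$ norm over this region is $O(s^2)$.
- For $\|x\|<2s$, we may replace $f$ by $q(x)\ln(\|x\|/s)$, because $D_tq=0$. The $L^p$ norm of this function over $\|x\|<3s$ is $O(s^{d+2/p})=O(s^2)$.

This proves the claim. The kernel is invariant under a quarter turn, so $K_\lambda*f-f=\frac14\int K_\lambda(t)D_tf\,dt$. Now (3.1) gives $e_\lambda=O(\lambda^{-2})$. $\square$

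**Remark 4.1.** If the theorems of Ref. 13 are read as asserting only that *some* network with the given units exists, the exceptional case holds too, for a formal reason. Shift the bias of $N_{\lambda,\sigma}$ until its error equals $\max\{\|f-N_{\lambda,\sigma}\|_p,\ \omega_2(f,\delta)\}$, which is possible by continuity. The upper bounds persist because $M\ge1$, and the lower bounds persist because no error decreases. An error $O(\lambda^{-\alpha})$ then implies $f\in\mathrm{Lip}(\alpha)_2$ directly.

## 5. Conclusion

The dilation identity (3.5) reduces the piecewise linear network to the Fejér–Korovkin mean, and a pointwise comparison does the same for the sigmoidal network. A moment estimate and the telescoping identity (3.4) then give all four inequalities of Ref. 13 by elementary means. The one substantial result quoted, the Calderón–Zygmund inequality, enters only at the endpoint $\alpha=2$ in several variables. For piecewise linear units the proof also shows that $\sigma$ must be at least of order $\lambda^{\alpha/2}$, and that this order suffices in every dimension. We have not determined the least admissible growth of $\sigma$ for sigmoidal units.
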